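# Log-Loss Guarantees for Maximum Causal Entropy Correlated Equilibria: A Counterexample and Short Proofs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of Ziebart, Bagnell and Dey on maximum causal entropy correlated equilibria (MCECE) says that the MCECE of a Markov game minimizes worst-case log-loss against the game's correlated equilibria. We show that this is false as stated, so it has no proof at full strength. In a game with two agents, two states, two actions per agent and two time steps, the MCECE has infinite worst-case loss, while another equilibrium has finite worst-case loss. We then prove two corrected statements for every finite-horizon game. The guarantee holds when deviation regret is measured with the MCECE's own continuation utilities. Against the original equilibrium set, the optimal predictor maximizes causal entropy over that set's convex hull. One classical inequality, proved here in a few lines, gives both statements and the recursive form of the MCECE.

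**Categories and Subject Descriptors**

I.2.11 [**Distributed Artificial Intelligence**]: Multiagent systems

**General Terms**

Theory

**Keywords**

Markov games, correlated equilibria, causal entropy, minimax prediction

## 1. INTRODUCTION

An observer who knows only that agents follow some correlated equilibrium (CE) must still choose a single forecast. In normal-form games, the maximum entropy CE of Ortiz, Schapire and Kakade [8] is the safest forecast under log-loss. Ziebart, Bagnell and Dey [13] proposed the MCECE as its counterpart for Markov games. Their main result (Theorem 11) asserts the same guarantee, and a second result (Theorem 13) gives the MCECE a recursive exponential form.

The only argument we know for their Theorem 11 is their proof sketch, which exchanges a supremum and an infimum by appeal to Grünwald and Dawid [3]. This exchange is justified for closed convex sets. Markovian CE need not form a convex set, as Koh [5] points out in a related stationary model. We show in Sections 3 and 5 that both the exchange and the theorem fail. We know of no earlier counterexample.

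We therefore prove what remains true, by an elementary route. First, the profile that [13] computes is minimax against the constraints that its algorithm enforces. The proof adds up a one-step inequality over time. It needs no minimax theorem, no convex program over action sequences and no differentiation. It also yields the original statement for several classes of games. Second, the same inequality identifies the minimax predictor against the original CE set, and hence exactly when the original statement holds. Third, in Section 4, the inequality reduces the recursive form to linear programming duality.

## 2. BACKGROUND

We fix notation and state the claim under study. Logarithms are natural, with $0\log 0=0$ and $-\log 0=\infty$.

### 2.1 Games and Equilibria

A **Markov game** has finitely many agents, states $s$ and joint actions $a\in A=\prod_i A_i$. It also has a horizon $T$, an initial distribution $P(s^1)$, transitions $P(s'|s,a)$, utilities $u_i(s,a)$ and a discount $0<\gamma\le1$.

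A **profile** $\pi$ assigns a distribution $\pi(\cdot|h^t)$ on $A$ to each history $h^t=(s^1,a^1,\dots,s^t)$. It is **Markovian** if this distribution depends only on $t$ and $s^t$. Let $Q_i^\pi(h,a)$ be agent $i$'s expected remaining discounted utility when $a$ is played at $h$ and $\pi$ is followed afterwards.

For a payoff table $Q=(Q_i(a))$, let $\mathrm{CE}(Q)$ be the polytope of distributions $p$ on $A$ satisfying

$$\sum_{a:\,a_i=b}p(a)\,\big[Q_i(b',a_{-i})-Q_i(a)\big]\le 0\qquad\text{for all } i\text{ and } b,b'\in A_i. \tag{1}$$

It is nonempty, because every finite game has a mixed Nash equilibrium [7].

**Definition 1.** *A profile $\pi$ is a **correlated equilibrium** if $\pi(\cdot|h)\in\mathrm{CE}(Q^\pi(h,\cdot))$ at every history $h$. The set of Markovian CE is denoted $\mathcal C$.*

For Markovian profiles this is Definition 3 of [13].

### 2.2 Entropy and Prediction

For a real function $g$ and distributions $p,q$ on a finite set $X$, write

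$$\ell(p,q)=\sum_{x\in X}p(x)\,\big[g(x)-\log q(x)\big].$$

**Gibbs' inequality**, a consequence of $\log z\le z-1$, says that $\ell(p,q)\ge\ell(p,p)$, with equality only for $q=p$. Our main tool is a finite form of the Pythagorean inequality of Csiszár and Topsøe. The appendix includes its standard mixing proof.

**LEMMA 2** ([2, 10]). *Let $K$ be a nonempty compact convex set of distributions on $X$. Then $\ell(p,p)$ has a unique maximizer $p^*$ on $K$, and*

$$\ell(p,p^*)\le\ell(p^*,p^*)\qquad\text{for all }p\in K.$$

For a trajectory $\omega=(s^1,a^1,\dots,s^T,a^T)$, put

$$\pi[\omega]=\prod_{t\le T}\pi(a^t|h^t),\qquad w(\omega)=P(s^1)\prod_{t<T}P(s^{t+1}|s^t,a^t).$$

The **law** of $\pi$ is $P_\pi(\omega)=w(\omega)\pi[\omega]$, a distribution on $\Omega=\{\omega:w(\omega)>0\}$. Any profile $q$ can serve as a predictor. Its **log-loss** against $\pi$, and the **causal entropy** of $\pi$, are

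$$L(\pi,q)=\mathbb E_\pi\big[-\log q[\omega]\big],\qquad H(\pi)=L(\pi,\pi).$$

With $X=\Omega$ and $g=\log w$, we have $L(\pi,q)=\ell(P_\pi,P_q)$. Hence

$$L(\pi,q)\ge H(\pi),\quad\text{with equality exactly when }P_q=P_\pi. \tag{2}$$

### 2.3 Maximum Causal Entropy Correlated Equilibria

**Definition 3** ([13]). *An **MCECE** is a maximizer of $H$ over $\mathcal C$. It is a **sub-game MCECE** if it also solves this problem in the sub-game starting at each time and state.*

Definition 9 of [13] includes the sub-game requirement. Our counterexample applies with or without it.

**CLAIM 4** (Theorem 11 of [13]). *The MCECE minimizes $\sup_{\pi\in\mathcal C}L(\pi,q)$ over predictors $q$.*

The algorithm of [13] works backwards in time, as follows.

**Definition 5.** *The **backward profile** $\pi^*$ is the Markovian profile constructed from $V_{T+1}=0$ for $t=T,\dots,1$. Let $Q^*_t(s,\cdot)$ be the payoff table at time $t$ and state $s$ when $\pi^*$ is followed afterwards. Set*

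$$K_t(s)=\mathrm{CE}(Q_t^*(s,\cdot)),\qquad g_t(s,a)=\sum_{s'}P(s'|s,a)V_{t+1}(s'),$$

$$V_t(s)=\max_{p\in K_t(s)}\sum_a p(a)\big[g_t(s,a)-\log p(a)\big], \tag{3}$$

*and let $\pi_t^*(\cdot|s)$ be the maximizer.*

By construction $\pi^*\in\mathcal C$, and $V_t(s)$ is the causal entropy of $\pi^*$ from $(t,s)$ onwards. The function $g_t$ is called ExpEnt in [13]. Algorithm 2 of that paper also discounts the entropy. We follow its Definition 9 and Theorem 13, which do not. The conventions agree when $\gamma=1$, as in our counterexample.

## 3. PREDICTIVE GUARANTEES

We begin with the failure of the unrestricted claim.

**THEOREM 6.** *There is a Markov game with two agents, two states, two actions per agent and $T=2$ in which:*

1. *$\pi^*$ is a sub-game MCECE, every MCECE has the law of $\pi^*$, and $H(\pi^*)=\log4$;*
2. *the worst-case loss of $\pi^*$ against $\mathcal C$ is infinite, while that of another member of $\mathcal C$ is at most $\log16$;*
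3. *the minimax loss is $\log5$, and no CE attains it.*

*The same conclusions hold if $\mathcal C$ is enlarged to include history-dependent CE.*

So Claim 4 fails even if predictors are required to be equilibria. By part 3, no other rule for selecting a CE can always produce the best unrestricted predictor.

The cause is that each profile's regrets are computed from its own future play. Equation 3 instead holds the continuation utilities fixed. The profiles satisfying these fixed regret constraints, Markovian or not, form the set

$$\mathcal K=\{\pi:\ \pi(\cdot|h^t)\in K_t(s^t)\text{ for every history }h^t\}.$$

Against this set, which contains $\pi^*$, the guarantee holds in every game.

**THEOREM 7.** *For all $\pi\in\mathcal K$ and all predictors $q$,*

$$L(\pi,\pi^*)\le H(\pi^*)\le L(\pi^*,q). \tag{4}$$

*Consequently, whenever $\pi^*\in\mathcal D\subseteq\mathcal K$, the profile $\pi^*$ maximizes $H$ over $\mathcal D$ and minimizes worst-case log-loss against $\mathcal D$. Both optima are unique in law. Moreover, any sub-game MCECE equals $\pi^*$.*

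In particular, the original claim holds whenever $\mathcal C\subseteq\mathcal K$.

**COROLLARY 8.** *Claim 4 holds as stated if $T=1$, if transitions do not depend on actions, if there is one agent, or if the game is two-agent zero-sum.*

The numbers of agents, states and time steps in Theorem 6 are therefore the smallest possible.

Alternatively, we can keep $\mathcal C$ and change the predictor. Passing to the convex hull is a known step in the theory of code-length games [4, 10]. The log-loss guarantee for causal entropy under feature-matching constraints appears in [12].

**THEOREM 9** (*causal form of* [4, 10]). *Let $\mathcal D$ be any nonempty set of profiles, and let $M$ be the closed convex hull of their laws. Every member of $M$ is the law of a profile, and exactly one member, $P_{q^*}$, has maximum causal entropy. Furthermore,*

$$\min_q\ \sup_{\pi\in\mathcal D}L(\pi,q)=H(q^*),$$

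*and $q$ attains the minimum if and only if $P_q=P_{q^*}$.*

Taking $\mathcal D=\mathcal C$ shows that **Claim 4 holds in a given game if and only if the MCECE also maximizes causal entropy over the closed convex hull of the equilibrium laws.**

## 4. FORM OF THE EQUILIBRIUM

The proof of Theorem 13 in [13] differentiates a Lagrangian indexed by histories. It adds slack to the constraints to justify duality, and then invokes a separate Markov property. Lemma 2 replaces these steps with one linear program for each time and state.

To include the version with slack, we allow the right side of Equation 1 to be any fixed $\epsilon\ge0$ throughout Definition 5.

**THEOREM 10.** *Fix $t$ and $s$, and write $Q=Q_t^*(s,\cdot)$. Let $B$ be the set of joint actions to which some member of $K_t(s)$ gives positive probability. There are multipliers $\lambda_{i,b,b'}\ge0$ such that, for $a\in B$,*

$$\pi_t^*(a|s)\ \propto\ \exp\Big(g_t(s,a)-\sum_{i,b'}\lambda_{i,a_i,b'}\big[Q_i(b',a_{-i})-Q_i(a)\big]\Big). \tag{5}$$

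*Outside $B$ the probability is zero. If $\epsilon>0$, then $B=A$.*

With positive slack, this is the formula of [13]. Without slack, the restriction to $B$ is necessary, since no CE uses a strictly dominated action.

## 5. EVALUATION ON A TWO-STATE GAME

We now present the game of Theorem 6. It adds an outside option to the game of Chicken in Table 1 of [13]. Outside options are a familiar device in the study of forward induction [11].

### 5.1 Setup

Each agent has actions 0 and 1, and $T=2$, $\gamma=1$. Play starts at *Home*. The state remains Home if $a_1=0$ (agent 1 *waits*) and becomes *Road* if $a_1=1$ (agent 1 *drives*). Road is absorbing.

**Table 1: Utilities $(u_1,u_2)$. The game at Road is Chicken.**

| State | $a=00$ | $a=01$ | $a=10$ | $a=11$ |
|---|---|---|---|---|
| Home | $(2/3,\,0)$ | $(2/3,\,-5)$ | $(0,\,0)$ | $(0,\,-5)$ |
| Road | $(0,\,0)$ | $(4,\,1)$ | $(1,\,4)$ | $(3,\,3)$ |

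Waiting twice earns agent 1 a total of $4/3$. Uniform play of Chicken earns her 2, so she never waits under $\pi^*$. However, the pure equilibrium $10$ of Chicken earns her only 1. If that equilibrium is expected, she waits, and $\pi^*$ has assigned probability zero to what happens.

### 5.2 Prediction Comparison

Five trajectories occur in equilibrium: waiting, and driving followed by each of $00,01,10,11$. Table 2 lists laws in that order.

**Table 2: Three predictors of equilibrium play.**

| Predictor | Law | Is it a CE? | Causal entropy | Worst-case loss |
|---|---|---|---|---|
| MCECE $\pi^*$ | $(0,1,1,1,1)/4$ | yes | $\log4$ | $\infty$ |
| $\sigma$ | $(4,1,1,9,1)/16$ | yes | $<\log4$ | $\le\log16$ |
| $q^*$ | $(1,1,1,1,1)/5$ | no | $\log5$ | $\log5$ |

The two quantities equated in the proof sketch of [13] thus differ:

$$\sup_{\pi\in\mathcal C}\inf_qL(\pi,q)=\log4<\log5=\inf_q\sup_{\pi\in\mathcal C}L(\pi,q).$$

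The law of $q^*$ is a mixture of two CE laws but is not itself a CE law. This also rules out the convex description of CE in sequence variables asserted in Theorem 8 of [13].

**Remark 11.** *Claim 4 continues to fail under all sufficiently small changes to the utilities in Table 1 and all sufficiently small slack in Equation 1.*

## 6. CONCLUSIONS

The log-loss guarantee for the MCECE does not hold in all general-sum Markov games. It holds once continuation utilities are fixed, and its proof is then a telescoping sum of the classical one-step inequality. When those utilities vary with the unknown equilibrium, the minimax predictor is obtained by maximizing causal entropy over mixtures of equilibria. We do not give an efficient algorithm for that maximization.

## APPENDIX

## A. PROOFS OF THEOREMS

**LEMMA 2** *(Proof).* A maximizer $p^*$ exists by compactness. For $p\in K$ and $0<\delta<1$, let $m=(1-\delta)p^*+\delta p\in K$. Maximality and Gibbs' inequality give

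$$\ell(p^*,p^*)\ge\ell(m,m)=(1-\delta)\ell(p^*,m)+\delta\ell(p,m)\ge(1-\delta)\ell(p^*,p^*)+\delta\ell(p,m).$$

Thus $\ell(p,m)\le\ell(p^*,p^*)$, and letting $\delta\to0$ proves the inequality. If $p$ is also a maximizer, then $\ell(p,p^*)\le\ell(p,p)$, so $p=p^*$ by Gibbs' inequality. □

**THEOREM 6** *(Proof).* We use the game of Section 5.1 and first describe all its CE, allowing history dependence.

At time 2, strict dominance forces $00$ at Home. At Road, Equation 1 reads

$$\max(p_{00},p_{11})\le\min(p_{01},p_{10}). \tag{6}$$

Agent 2's equilibrium utility at time 2 therefore lies in $[0,4]$. Her action 1 costs 5 at time 1, so she plays 0.

The law of a CE is thus determined by the probability $r$ of waiting and the distribution $p$ played at Road after the joint action $10$. This law is $(r,(1-r)p)$, and $w=1$ on $\Omega$. Agent 1 gets $4/3$ from waiting and $v(p)=4p_{01}+p_{10}+3p_{11}$ from driving. Her constraints are

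$$r>0\ \Rightarrow\ v(p)\le\tfrac43,\qquad r<1\ \Rightarrow\ v(p)\ge\tfrac43. \tag{7}$$

Conversely, each $(r,p)$ satisfying Equations 6 and 7 gives a Markovian CE, with $p$ prescribed at Road at both times. We use three of these, writing $p=(p_{00},p_{01},p_{10},p_{11})$:

- $\pi^*$ has $r=0$, $p=(1,1,1,1)/4$ and $v(p)=2$.
- $\rho$ has $r=1$, $p=(0,0,1,0)$ and $v(p)=1$.
- $\sigma$ has $r=1/4$, $p=(1,1,9,1)/12$ and $v(p)=4/3$.

The first is the backward profile, because the uniform distribution satisfies Equation 6 and then forces $r=0$.

*Part 1.* A CE with $r=0$ has entropy at most $\log4$, with equality only for uniform $p$. A CE with $r=1$ has entropy zero. Suppose a CE $\pi$ has $0<r<1$. Since $p_{01}\ge p_{00}$,

$$\tfrac43\ge v(p)\ge2(p_{00}+p_{01}+p_{11})+p_{10}=2-p_{10}.$$

So $p_{10}\ge2/3$. By Equation 2 and the inequality $9^{2/3}>4$,

$$H(\pi)\le L(\pi,\sigma)=r\log4+(1-r)\big(\log16-p_{10}\log9\big)<\log4.$$

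Hence $\pi^*$ maximizes $H$, uniquely in law. It is also optimal in the other sub-games. From Road it plays uniformly at every step, and at Home at time 2 there is only one CE.

*Part 2.* We have $L(\rho,\pi^*)=\infty$, since $\rho$ always waits and $\pi^*$ never does. The CE $\sigma$ gives probability at least $1/16$ to each of the five trajectories, so its loss against any CE is at most $\log16$.

*Part 3.* Let $q^*$ be a profile whose law is uniform on the five trajectories. Its loss is $\log5$ against every CE. Since $P_{q^*}=\frac15P_\rho+\frac45P_{\pi^*}$, every predictor $q$ satisfies

$$\sup_{\pi\in\mathcal C}L(\pi,q)\ge\tfrac15L(\rho,q)+\tfrac45L(\pi^*,q)=L(q^*,q)\ge\log5.$$

By Equation 2, equality requires $P_q=P_{q^*}$. This law has entropy $\log5>\log4$, so it is not the law of a CE. □

**THEOREM 7** *(Proof).* We use the usual verification argument of dynamic programming [1]. Let $\pi\in\mathcal K$. Lemma 2, applied to Equation 3 with $p=\pi(\cdot|h^t)$, gives

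$$\mathbb E_\pi\big[-\log\pi_t^*(a^t|s^t)+V_{t+1}(s^{t+1})\ \big|\ h^t\big]\le V_t(s^t),$$

with equality when $\pi=\pi^*$. Take expectations and sum over $t$. The $V$ terms telescope, leaving

$$L(\pi,\pi^*)\le\mathbb E\,V_1(s^1)=H(\pi^*).$$

The other half of Equation 4 is Equation 2.

Now let $\pi^*\in\mathcal D\subseteq\mathcal K$. Each $\pi\in\mathcal D$ has $H(\pi)\le L(\pi,\pi^*)\le H(\pi^*)$. The worst-case loss of $\pi^*$ is $H(\pi^*)$, and that of any $q$ is at least $L(\pi^*,q)\ge H(\pi^*)$. The equality case of Equation 2 gives both uniqueness statements.

Finally, suppose a sub-game MCECE agrees with $\pi^*$ after time $t$, which holds vacuously for $t=T$. In the sub-game at $(t,s)$, playing $p$ and then following $\pi^*$ is a CE exactly when $p\in K_t(s)$. Its causal entropy is the objective in Equation 3. Optimality therefore forces $p=\pi^*_t(\cdot|s)$, and backward induction completes the proof. □

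**COROLLARY 8** *(Proof).* By Theorem 7 it suffices to show $\mathcal C\subseteq\mathcal K$. Let $\pi\in\mathcal C$.

If $T=1$ or transitions do not depend on actions, the continuation utility of a Markovian profile does not depend on the current action. It cancels in Equation 1, so $\pi$ and $\pi^*$ face the same constraints.

For the remaining cases, sum Equation 1 over $b$. This shows that no agent gains by switching to a fixed action, so each receives at least her mixed maximin payoff. With one agent, that is the largest payoff in the table. In a two-agent zero-sum table, the two maximin payoffs sum to zero, by von Neumann's theorem. In either case, all CE of a table give the same payoffs. Backward induction now shows that $Q^\pi(h^t,\cdot)=Q_t^*(s^t,\cdot)$ at every history, so $\pi\in\mathcal K$. □

**THEOREM 9** *(Proof).* By the chain rule, a distribution $\mu$ on $\Omega$ is the law of a profile exactly when its marginals satisfy

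$$\mu(s^1)=P(s^1),\qquad \mu(h^t,a^t,s^{t+1})=\mu(h^t,a^t)\,P(s^{t+1}|s^t,a^t)\quad(t<T).$$

As in Kuhn's construction [6], the profile is $\mu(a^t|h^t)$, chosen arbitrarily where $\mu(h^t)=0$. These equations are affine in $\mu$, so they hold throughout $M$.

Apply Lemma 2 with $X=\Omega$, $g=\log w$ and $K=M$. It gives the unique maximizer $P_{q^*}$ and shows that $L(\pi,q^*)\le H(q^*)$ for all $\pi\in\mathcal D$. Any predictor with the same law as $q^*$ has the same losses.

Conversely, let $q$ have finite worst-case loss $c$. The condition $\ell(\mu,P_q)\le c$ says that $\mu$ vanishes wherever $P_q$ does and satisfies one linear inequality. It defines a closed convex set containing the laws of $\mathcal D$, and hence containing $P_{q^*}$. So $c\ge L(q^*,q)\ge H(q^*)$. By Equation 2, equality requires $P_q=P_{q^*}$. □

**THEOREM 10** *(Proof).* Write $p^*=\pi_t^*(\cdot|s)$ and take $g=g_t(s,\cdot)$. By Lemma 2, $\ell(p,p^*)$ is finite for every $p\in K_t(s)$, so the support of $p^*$ is $B$. The lemma also says that $p^*$ maximizes, over the polytope $K_t(s)\subseteq\mathbb R^B$, the *linear* function with coefficients $g_t(s,a)-\log p^*(a)$.

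Linear programming duality [9] states that, at a maximizer, the objective vector is a nonnegative combination of the outward normals of the tight inequalities, plus a linear combination of the normals of the equalities. No constraint $p(a)\ge0$ with $a\in B$ is tight at $p^*$. Hence, for some $\nu\in\mathbb R$ and $\lambda\ge0$,

$$g_t(s,a)-\log p^*(a)=\nu+\sum_{i,b'}\lambda_{i,a_i,b'}\big[Q_i(b',a_{-i})-Q_i(a)\big]\qquad(a\in B).$$

This is Equation 5. If $\epsilon>0$, an exact CE of $Q$ mixed with a small enough amount of the uniform distribution lies in $K_t(s)$, so $B=A$. □

**Remark 11** *(Proof).* Take any sequence of games whose utilities tend to Table 1 and whose slack tends to zero. Let $\pi_n$ be an MCECE of the $n$th game.

A CE of the original game in which every recommended action is strictly preferred remains a CE for large $n$. This applies to $\rho$. It also applies, for each fixed small $\delta>0$, to the CE with $r=0$ and $p=(1-\delta,1+\delta,1+\delta,1-\delta)/4$. Hence $\liminf H(\pi_n)\ge\log4$.

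The set of profiles is compact, and $H$ and the constraints are continuous. Every limit point of $(\pi_n)$ is therefore a CE of the original game with entropy at least $\log4$. By Theorem 6, such a CE never waits. It follows that $L(\rho,\pi_n)\to\infty$. The predictor that is uniform on joint actions always has loss $\log16$, so $\pi_n$ is not minimax for large $n$. □
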